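# On Exact Approximation Preserving Reductions: Complete Problems of Optimal Weight and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We strengthen the theorem of Orponen and Mannila that weighted satisfiability, the traveling salesperson problem (TSP), and zero-one programming are strictly complete for the *NP* minimization problems. Suppose that a solution of cost $U$ is known, and allow rational weights. We prove that for each fixed $\epsilon>0$, every *NP* minimization problem reduces to minimizing the weight of the falsified clauses in a formula with exactly three variables per clause and total weight at most $(8+\epsilon)U$. The optimum is preserved exactly, and every assignment yields a solution that costs no more. Total weight $8U$ is impossible in general unless $P=NP$. We then obtain such a reduction to TSP instances with $N$ cities in which all distances are $O(U/N)$. Finally, we show that every *NP* optimization problem approximable within a constant ratio below $8/7$ reduces strictly to weighted Max-E3SAT, and below $2$ to weighted Max-3LIN. Both thresholds are sharp unless $P=NP$. It also follows that weighted Max-E3SAT, weighted vertex cover, and the metric TSP are complete for all of *APX* under E-reductions.

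## 1 Introduction

A reduction between optimization problems translates instances in one direction and solutions in the other. It is *strict* if the translation never makes the quality of a solution worse. Orponen and Mannila [16] proved that every *NP* minimization problem reduces strictly to weighted satisfiability (WSAT), to the TSP, and to zero-one programming (ZOP). Their reductions $(f,g)$ are in fact *exact*: writing $c$ for cost and $c^*$ for optimal cost,

$$c^*(f(x))=c^*(x),\qquad c(g(x,t))\le c(t)$$

for every instance $x$ and every solution $t$ of $f(x)$.

Exactness is obtained there by making every error prohibitive. Each clause of Cook's formula is a hard constraint, and each unwanted edge of the TSP instance is at least as long as the cost $U$ of a known solution. If the hard clauses are replaced by penalties, the total weight becomes $U$ times their number. Similarly, restoring the triangle inequality by lengthening all edges adds about $U$ per city. The reductions therefore say little about such problems as Max-3SAT or the metric TSP.

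Later work reached these problems by giving up exactness. Crescenzi and Panconesi [4] found a variant of WSAT that is complete for *APX*, the class of problems approximable within a constant ratio. Khanna, Motwani, Sudan and Vazirani [14] used probabilistically checkable proofs to show that Max-3SAT is complete for the *polynomially bounded* problems in *APX* under E-reductions, which may multiply the relative error by a constant. The extension to all of *APX*, by way of Crescenzi and Trevisan [5], uses reductions that depend on the desired accuracy and need not preserve optimal solutions. The same freedom is allowed in the AP-reductions of [3], where the completeness of WSAT is extended to maximization problems. Håstad [12] determined the optimal hardness ratios for Max-E3SAT and Max-3LIN, but his reductions preserve only a gap between two values. The recent reductions of Grüne, Orlin and Wulf [11] are designed to preserve optimal solutions rather than approximate ones.

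In Section 2 we give the definitions, and show how to charge a cost exactly with a constant factor overhead in weight.

Section 3 contains the main theorem: exact completeness holds with no hard constraints and total weight $(8+\epsilon)U$, and unless $P=NP$ it fails with $8U$. This contains both the WSAT theorem of [16] and, as the case of costs $0$ and $1$, Håstad's theorem on satisfiable formulas. We then reduce the largest distance in the TSP theorem of [16] from at least $U$ to $O(U/N)$, which is optimal up to a constant factor. We also treat zero-one covering programs and linear equations, for which an additive offset is allowed.

In Section 4 we show that Håstad's ratios $8/7$ and $2$ are thresholds for strict reducibility, and we remove the polynomial boundedness assumption of [14] when the target problem is weighted. To our knowledge these results are new.

The proof builds on Håstad's three-query test, with its several noise scales [12], and on the analysis of parallel repetition by Dinur and Steurer [8]. We add three things. The noise depends on the cost claimed by a label, so that a single formula represents all costs approximately. The intended assignments of this formula are shown to be nearly locally optimal. This in turn allows a second formula, of arbitrarily small weight, to cancel the remaining error completely.

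## 2 Optimization problems, exact reductions, and testers

We use the setting of [16]. In an *NP optimization problem*, instances and feasible solutions can be recognized in polynomial time, solutions have polynomial length, and costs can be computed in polynomial time. An *approximation algorithm* $\mathcal A$ is any polynomial time algorithm that returns a feasible solution; every problem is assumed to have one. We write $U=U(x)$ for the cost of $\mathcal A(x)$.

Costs and weights are nonnegative rationals written in binary, and a common denominator for the costs of an instance must be computable in polynomial time. Clearing denominators gives integer instances and changes no cost ratio.

A *reduction* is a pair $(f,g)$ of polynomial time functions, where $f$ maps instances to instances and $g(x,t)$ is a solution of $x$ for each solution $t$ of $f(x)$. A reduction between minimization problems is *exact with offset* $\Delta=\Delta(x)\ge0$ if always

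$$c^*(f(x))=c^*(x)+\Delta,\qquad c(g(x,t))+\Delta\le c(t),$$

and *exact* if $\Delta=0$. It is *strict* for a quality measure $\mu$ if $\mu(g(x,t))\le\mu(t)$. An exact reduction is strict for every measure given on both problems by the same function of $c(s)$ and $c^*$, nondecreasing in $c(s)$. This is how we read the term "cost-respecting" of [16]. It covers relative and absolute error, but not error normalized by the worst solution.

For a weighted set $F$ of constraints, $W(F)$ is the total weight and $F(t)$ is the weight of the constraints falsified by the assignment $t$. Clauses of a *3-cnf* formula have at most three literals. Those of an *E3-cnf* formula have three literals on distinct variables.

The *distance* $d(y,y')$ of two strings is the probability that they differ at a random coordinate. The coordinate is uniform unless we specify another distribution, which must have full support and a polynomially bounded common denominator.

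We use three published results. The constants in them are absolute, and we take them to be rational.

**(A) Assignment testers** (Dinur [6]; the notion is from [2, 7]). There is a $\kappa_0>0$ such that a satisfiable circuit can be transformed in polynomial time into a 3-cnf formula, on its inputs and auxiliary variables, with the following properties. Every accepted input extends to a satisfying assignment. An assignment whose input part has distance at least $d$ from all accepted inputs falsifies at least a fraction $\kappa_0d$ of the clauses. (The binary constraints over a fixed alphabet in [6] are turned into clauses one at a time, at a constant loss.)

**(B) Codes** [20]. There are $0<\rho<1$ and polynomial time maps Enc and Dec on binary strings, with $|\mathrm{Enc}(s)|$ determined by $|s|$, such that $d(z,\mathrm{Enc}(s))\le\rho$ implies $\mathrm{Dec}(z)=s$.

**(C) Expanders** [6, 17]. For each $n$ one can construct in time polynomial in $n$ a bounded degree multigraph on $n$ vertices in which every set of $i\le n/2$ vertices is left by at least $i$ edges.

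**Proposition 2.1** *Let $\kappa=\kappa_0/2$. Given a circuit accepting a nonempty set $Z$ of pairs $(z,y)$, one can construct in polynomial time a 3-cnf formula, called a* tester *for $Z$, such that each pair in $Z$ extends to a satisfying assignment, and each extension of any pair $(z,y)$ falsifies at least a fraction*

$$\kappa\min_{(z',y')\in Z}\bigl(d(z,z')+d(y,y')\bigr)$$

*of the clauses.*

*Proof.* Repeat the inputs so that $z$ and $y$ each occupy half of the positions, every coordinate in proportion to its probability. Apply (A) to the circuit that also checks that the copies agree, and then identify the copies. □

Combining a tester with a code is a standard way of recovering a witness [2, 7]. We use one tester for each binary digit of a cost, with weight proportional to the value of that digit.

**Proposition 2.2** *There is an absolute constant $K_0$ with the following property. Suppose we are given a rational $\lambda>0$, an integer $Q\ge1$, and circuits for a nonempty set $Z\subseteq\{0,1\}^n$, a map $\sigma\mapsto y_\sigma$ from $Z$ to assignments of a set $Y$ of variables, and a map $e:Z\to[0,\lambda]$ whose values are multiples of $1/Q$. Then one can construct in polynomial time a weighted 3-cnf formula $\Psi$ with $W(\Psi)\le K_0\lambda$ such that:*

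*(i) each $y_\sigma$ extends to an assignment $t$ with $\Psi(t)=e(\sigma)$;*

*(ii) from any $t$ with $\Psi(t)<\lambda$ one can compute in polynomial time a $\sigma\in Z$ with*
$$\Psi(t)\ge e(\sigma)+\lambda\, d(t|_Y,y_\sigma).$$

*Proof.* Write $e(\sigma)=\sum_i a_ie_i(\sigma)$, where $e_i(\sigma)\in\{0,1\}$ and $a_i=2^i/Q$, over the $i\ge0$ with $a_i\le\lambda$. Then $\sum a_i\le2\lambda$. The formula has variables $Y$, a block $z$, and variables $p_i$. It consists of:

- a tester $T$ on $(z,Y)$ for $\{(\mathrm{Enc}(\sigma),y_\sigma):\sigma\in Z\}$, of total weight $\lambda/(\kappa\rho)$;
- for each $i$, a tester $T_i$ on $(z,p_i)$ for $\{(\mathrm{Enc}(\sigma),e_i(\sigma)):\sigma\in Z\}$, of total weight $a_i/(\kappa\rho)$;
- for each $i$, the clause $\neg p_i$, of weight $a_i$.

Each tester has its own auxiliary variables, and its weight is divided evenly among its clauses. The weight bound and (i) are immediate.

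If $\Psi(t)<\lambda$, the element $\sigma$ attaining the minimum in Proposition 2.1 for $T$ has $d(z,\mathrm{Enc}(\sigma))<\rho$. Hence $\sigma=\mathrm{Dec}(z)$, all other codewords are farther than $\rho$ from $z$, and $T$ contributes at least $\lambda d(t|_Y,y_\sigma)$. Consider an $i$ with $e_i(\sigma)=1$. If $p_i$ is true, its unit clause contributes $a_i$. Otherwise the minimum for $T_i$ is at least $\rho$, so $T_i$ contributes at least $a_i$. □

The lower bounds rest on the following observation.

**Proposition 2.3** *Given weighted constraints $F$, each on at most three Boolean variables, one can find in polynomial time an assignment $t$ with $F(t)$ at most the mean of $F$, and strictly below the mean unless $F$ is constant.*

*Proof.* Among all settings of at most three variables, take one with least conditional mean, and complete it by the method of conditional expectations. If no such conditional mean is below the mean, all are equal to it. Then the Fourier coefficients of $F$ of degrees one to three vanish, and $F$ is constant. □

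## 3 Complete problems of optimal weight

Throughout this section, $\Pi$ is an arbitrary *NP* minimization problem with an arbitrary approximation algorithm $\mathcal A$.

**Theorem 3.1** *For every fixed $\epsilon>0$ there is an exact reduction $(f,g)$ from $\Pi$ to the following problem such that $W(f(x))\le(8+\epsilon)U(x)$. Unless $P=NP$, there are $\Pi$ and $\mathcal A$ for which this is impossible with $\epsilon=0$.*

**E3-cnf Deletion (E3DEL)**

**Instance:** *E3-cnf formula $F$ with nonnegative rational weights on the clauses.*

**Objective:** *Find an assignment $t$ that minimizes $F(t)$.*

*Proof.* For the second statement, let the solutions of a Boolean formula be all its assignments, with cost $0$ if satisfying and $1$ otherwise. Suppose there is an exact reduction with $W(f(x))\le8U\le 8$, and let $x$ be satisfiable. Then $F=f(x)$ has minimum $0$ and mean at most $1$. Proposition 2.3 finds a $t$ with $F(t)<1$, and $g(x,t)$ satisfies $x$. Thus $P=NP$.

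We turn to the construction. If $U=0$, output a formula of weight zero and let $g$ return $\mathcal A(x)$. Otherwise scale the costs so that $U=1$; the weights are scaled back at the end. Let $S$ be the nonempty set of solutions of cost at most $1$, coded as strings of equal length.

*Constants.* Let $m\ge16$ be a perfect square, to be chosen large in terms of $\epsilon$, and put $\delta=1/m$ and $p=\delta^2$. Starting from $L_0=1$, define for $i=1,\dots,m$

$$\zeta_i=\delta/L_{i-1},\qquad L_i=(m+1)8^{D_i},$$

where the integer $D_i$ is so large that $L_i>L_{i-1}$ and $(1-\zeta_ip/3)^{D_i}\le\delta^2$. Let $\bar\zeta\le\delta$ be the average of the $\zeta_i$, and put $L=L_m$ and $\xi=\delta/(mL^2)$. Finally, $k$ is an integer sufficiently large in terms of these constants. None of them depends on $x$.

*Levels and labels.* The *level* of $s\in S$ is $j(s)=\lfloor mc(s)\rfloor\in\{0,\dots,m\}$. Let $\mathrm{bin}(j)$ be $j$ written with $m$ bits. Let $P$ be a tester, on blocks $(z,\ell)$, for

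$$\{(\mathrm{Enc}(s),\mathrm{bin}(j(s))):s\in S\}.$$

Each satisfying assignment $\sigma$ of $P$ determines a solution $s_\sigma=\mathrm{Dec}(z)\in S$, and every element of $S$ arises in this way. Moreover:

(∗) If an assignment has $\ell=\mathrm{bin}(j)$ and falsifies less than a fraction $\kappa\min(\rho,\delta)$ of $P$, then $\mathrm{Dec}(z)$ is an element of $S$ of level $j$.

Write each clause $C$ of $P$ as an ordered triple of literals, with repetitions if necessary. A triple $b\in\{0,1\}^3$ proposes values $b(1),b(2),b(3)$ for the variables in the three positions. It is *$j$-valid* for $C$ if it makes some literal true and agrees with $\mathrm{bin}(j)$ at the positions occupied by variables of $\ell$. Put $b(*)=0$.

Choose a uniform $k$-tuple $w=(C_1,\dots,C_k)$ of clauses. Independently for each $i$, let $\iota_i$ be $*$ with probability $1-p$, and each of $1,2,3$ with probability $p/3$. Let $u_i$ be the variable in position $\iota_i$ of $C_i$, or $*$ if $\iota_i=*$, and put $u=(u_1,\dots,u_k)$. (Making most coordinates uninformative is an idea of Feige and Kilian [9].) Only tuples $u$ of positive probability are considered.

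A *label* is an element $b=(j;b_1,\dots,b_k)$ of $\Sigma=\{0,\dots,m\}\times(\{0,1\}^3)^k$, and $j$ is its level. Its projection is

$$\pi b=(j;b_1(\iota_1),\dots,b_k(\iota_k))\in\Sigma'=\{0,\dots,m\}\times\{0,1\}^k .$$

The label is *valid* at $w$ if each $b_i$ is $j$-valid for $C_i$. Set $\gamma_w(b)=1-j/m$ if it is valid, and $\gamma_w(b)=0$ otherwise.

For a single coordinate $(C,\iota,u)$ of this experiment, define operators on functions $h(C,b)$, $b\in\{0,1\}^3$, by

$$Gh(u,a)=\mathbb E\Bigl[\sum_{b:\,b(\iota)=a}h(C,b)\Bigm| u\Bigr],\qquad Th(C)=\sum_bh(C,b).$$

All norms are $2$-norms, with expectation over clauses and over $u$, and summation over the bits $a$. The next claim is the argument of Dinur and Steurer [8, Section 3] for expanding games. We prove it because we need its algorithmic form.

**Claim 1.** *Let $h(w,b_1,\dots,b_k)\ge0$ be a given rational function that vanishes unless $(j;b_1,\dots,b_k)$ is valid at $w$, and whose sum for each $w$ is at most $1$. If $\|G^{\otimes k}h\|\ge\xi$, then an element of $S$ of level $j$ can be found in polynomial time.*

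Put $N_i=\|(G^{\otimes i}\otimes T^{\otimes(k-i)})h\|^2$. These numbers are positive, $N_0\le1$, and $N_k\ge\xi^2$. Hence $N_i\ge\xi^{2/k}N_{i-1}$ for some $i$. Apply $G$ in the coordinates before $i$ and $T$ in those after $i$. Fixing the arguments in these other coordinates leaves a *slice* $h'(C,b)\ge0$, supported on $j$-valid pairs. Now $N_i$ and $N_{i-1}$ are sums of $\|Gh'\|^2$ and $\|Th'\|^2$ over the slices, with the same positive coefficients. So some nonzero slice has $\|Gh'\|^2\ge\xi^{2/k}\|Th'\|^2$. There are polynomially many slices, and we find one by search.

Let $v$ denote the variable in a uniform position of a uniform clause $C$, and put $J(v,a)=Gh'(v,a)$. Define an assignment $\sigma$ by letting $\sigma(v)$ maximize $J(v,\cdot)$. By validity we may do this with $\ell=\mathrm{bin}(j)$.

For the analysis, scale $h'$ so that $H=Th'$ has norm $1$, and put $\bar H(v)=J(v,0)+J(v,1)=\mathbb E[H(C)\mid v]$. We have

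$$\|Gh'\|^2=(1-p)(\mathbb EH)^2+p\,\mathbb E_v\sum_aJ(v,a)^2 .$$

Both $(\mathbb EH)^2$ and $\mathbb E_v\sum_aJ(v,a)^2$ are at most $1$. Hence both are at least $1-\theta$, where $\theta=(1-\xi^{2/k})/p$. It follows that

$$\|\bar H-1\|^2\le\|H-1\|^2=2-2\,\mathbb EH\le2\theta .$$

Since $\sum_aJ(v,a)^2\le J(v,\sigma(v))\bar H(v)$ and $J(v,\sigma(v))\le\bar H(v)$, the Cauchy–Schwarz inequality gives

$$\mathbb E_vJ(v,\sigma(v))\ge1-\theta-\sqrt{2\theta}.$$

Suppose $\sigma$ falsifies a fraction $\omega$ of the clauses. On such a clause, every valid triple disagrees with $\sigma$ in some position. Therefore

$$\mathbb E_vJ(v,\sigma(v))\le\mathbb EH-\tfrac13\mathbb E[H\cdot1_{C\text{ falsified}}]\le1-\tfrac13\bigl(\omega-\sqrt{2\theta}\bigr).$$

Thus $\omega\le3\theta+4\sqrt{2\theta}$. This tends to $0$ as $k$ grows, so (∗) proves the claim.

*The main formula.* Represent false by $+1$ and true by $-1$. For each $u$ and each $w$ introduce tables

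$$A_u:\{\pm1\}^{\Sigma'}\to\{\pm1\},\qquad B_w:\{\pm1\}^{\Sigma}\to\{\pm1\}.$$

These are folded long code tables [1]: the entries at two opposite arguments are a variable and its negation, so the tables are always odd functions. Let $Y$ be the set of all these variables.

Choose $w,\iota,u$ as above, choose $\zeta$ uniformly from $\zeta_1,\dots,\zeta_m$, and choose uniform $\varphi\in\{\pm1\}^{\Sigma'}$ and $\psi\in\{\pm1\}^\Sigma$. Then choose independent signs $\nu(b)$, $b\in\Sigma$, with means

$$-\zeta-(1-\zeta)\gamma_w(b)\varphi(\pi b).$$

For each outcome, the formula $\Phi$ contains the clause

$$A_u(\varphi)\vee B_w(\psi)\vee B_w(\psi\nu),$$

with weight $8$ times the probability of the outcome. The formula has polynomial size, and $W(\Phi)=8$. If all $\gamma_w(b)$ were $1$, the distribution of $\nu$ would be that of Håstad's test [12].

For $\beta\subseteq\Sigma$ put

$$q_\beta=\prod_{b\in\beta}\bigl(-\zeta-(1-\zeta)\gamma_w(b)\varphi(\pi b)\bigr),$$

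$$t_0(w,\beta)=\mathbb E[q_\beta\mid w],\qquad t_1(w,\beta)=\mathbb E[A_u(\varphi)q_\beta\mid w].$$

Every factor of $q_\beta$ has absolute value at most $1$. For an assignment $y$ to $Y$ we have

$$\Phi(y)=\mathbb E\bigl[(1+A_u(\varphi))(1+B_w(\psi))(1+B_w(\psi\nu))\bigr].$$

The tables have mean zero. Expanding $B_w$ in its Fourier series and averaging over $\psi$ and $\nu$ gives

$$\Phi(y)=1+\mathbb E_w\sum_{\beta}\hat B_w(\beta)^2\bigl(t_0(w,\beta)+t_1(w,\beta)\bigr).\tag{1}$$

Here $\sum_\beta\hat B_w(\beta)^2=1$, and only sets $\beta$ of odd size occur.

A satisfying assignment $\sigma$ of $P$, with $j=j(s_\sigma)$, gives each $w$ a valid label $b_w$ of level $j$ that lists the values of $\sigma$. Its projection is $a_u=(j;\sigma(u_1),\dots,\sigma(u_k))$, where $\sigma(*)=0$. Let $y_\sigma$ be the assignment $A_u(\varphi)=\varphi(a_u)$, $B_w(\psi)=\psi(b_w)$. By (1),

$$\Phi(y_\sigma)=1-\bar\zeta-(1-\bar\zeta)(1-j/m)=(1-\bar\zeta)j/m.\tag{2}$$

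**Claim 2.** *If $|\beta|\ge L$, then $\mathbb E[\,|q_\beta|\mid w]\le\delta$. If $|\beta|$ is odd, then $|t_0(w,\beta)|\le2\delta$.*

Fix $w$ and $\zeta=\zeta_i$, and first suppose $|\beta|\ge L_i$. Some level contains at least $2^{3D_i}$ labels of $\beta$, which we regard as strings of $3k$ bits. Repeat the following $3D_i$ times: choose a position at which the remaining strings are not all equal, keep the strings with a majority value there, and mark one discarded string. The chosen positions are distinct, and each marked string differs at its position from all strings marked later.

We can select $D_i$ of these positions in different triples. The projection reads each of them independently with probability $p/3$, and marked strings whose positions are read have distinct projections. So $|\pi\beta|$ is at least a binomial variable with parameters $D_i$ and $p/3$. Keeping one factor of $q_\beta$ for each element of $\pi\beta$, we get

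$$\mathbb E_\varphi q_\beta^2\le\bigl(\zeta^2+(1-\zeta)^2\bigr)^{|\pi\beta|}\le(1-\zeta)^{|\pi\beta|}.$$

Thus $\mathbb E_{\iota,\varphi}q_\beta^2\le(1-\zeta p/3)^{D_i}\le\delta^2$, and $\mathbb E_{\iota,\varphi}|q_\beta|\le\delta$. This proves the first assertion.

Next let $|\beta|\le L_{i-1}$ be odd, and multiply out $q_\beta$. The term that takes the second summand from every factor is odd in $\varphi$ and has mean zero. The other terms have total absolute value at most $1-(1-\zeta)^{|\beta|}\le\zeta|\beta|\le\delta$. For a given $\beta$, at most one $i$ satisfies $L_{i-1}<|\beta|<L_i$, and it is chosen with probability $\delta$. The second assertion follows.

**Claim 3.** *From any $y$ one can compute in polynomial time an $s'\in S$ with $c(s')\le\Phi(y)+5\delta$.*

For each level $j$ define

$$h_j(w,b)=\frac1L\sum_{\beta\ni b,\ |\beta|<L}\hat B_w(\beta)^2$$

on the labels $b$ of level $j$ valid at $w$, and $h_j=0$ elsewhere. Then $\sum_bh_j(w,b)\le1$. Apply Claim 1 to each $h_j$ that meets its norm condition. Let $s'$ be the cheapest of the resulting solutions and $\mathcal A(x)$, and let $j'$ be its level. Then $\|G^{\otimes k}h_j\|<\xi$ for all $j<j'$.

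Call $\beta$ *promising* at $w$ if $|\beta|<L$ and all its labels are valid at $w$ and have level below $j'$. Any other $\beta$ either has $|\beta|\ge L$ or contains a label with $\gamma_w(b)\le1-j'/m$. In both cases

$$|t_1(w,\beta)|\le\delta+1-j'/m.\tag{3}$$

For the promising sets, put $I_u(a)=\sum_{\alpha\ni a,\,|\alpha|<L}\hat A_u(\alpha)^2$, so that $\sum_aI_u(a)\le L$. As a function of $\varphi$, the product $q_\beta$ has its Fourier coefficients on subsets of $\pi\beta$, and their absolute values sum to at most $1$. Since $\hat A_u(\emptyset)=0$,

$$|\mathbb E_\varphi A_u(\varphi)q_\beta|\le\max_{\emptyset\ne\alpha\subseteq\pi\beta}|\hat A_u(\alpha)|\le\sum_{b\in\beta}\sqrt{I_u(\pi b)}.$$

Conditioning on $u$ and using the Cauchy–Schwarz inequality, we obtain

$$\begin{aligned}\mathbb E_w\sum_{\beta\text{ promising}}\hat B_w(\beta)^2|t_1(w,\beta)|&\le L\sum_{j<j'}\mathbb E\sum_bh_j(w,b)\sqrt{I_u(\pi b)}\\&\le L\sum_{j<j'}\|G^{\otimes k}h_j\|\sqrt L\ \le\ \delta.\end{aligned}\tag{4}$$

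Now (1), Claim 2, (3) and (4) give $\Phi(y)\ge j'/m-4\delta\ge c(s')-5\delta$, as claimed.

An additive error of $5\delta$ is too large near the assignments $y_\sigma$, where we need the error to vanish. Define the distance on assignments to $Y$ by choosing, with probability $1/2$ each, a uniform variable of a random table $A_u$ or of a random table $B_w$. Here $u$ and $w$ are distributed as above.

**Claim 4.** *If $\sigma$ satisfies $P$ and $d=d(y,y_\sigma)$, then $\Phi(y)\ge\Phi(y_\sigma)-24\delta d-8d^2$.*

Let $\eta_u$ and $\eta_w$ be the fractions of the tables $A_u$ and $B_w$ on which $y$ and $y_\sigma$ differ. Let $d_A$ and $d_B$ be their means, so that $d_A+d_B=2d$. Put $j=j(s_\sigma)$, $\gamma=1-j/m$, and $t^\circ=-\bar\zeta-(1-\bar\zeta)\gamma$. Then $\Phi(y_\sigma)=1+t^\circ$.

For $\beta=\{b_w\}$ we have

$$t_0+t_1=-\bar\zeta-(1-\bar\zeta)\gamma\,\mathbb E[\hat A_u(\{a_u\})\mid w]\ge t^\circ .$$

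For any other odd $\beta$ we have $t_0\ge-2\delta$ and

$$t_1\ge\mathbb E[\varphi(a_u)q_\beta\mid w]-2\,\mathbb E[\eta_u\mid w].$$

If $\beta$ has no label of level $j$, then $q_\beta$ does not involve $\varphi(a_u)$, and the first expectation is zero. Otherwise $|q_\beta|\le\zeta+(1-\zeta)\gamma$. In both cases that expectation is at least $t^\circ$.

The sets $\beta\ne\{b_w\}$ carry Fourier weight $1-(1-2\eta_w)^2\le4\eta_w$. So (1) gives

$$\Phi(y)\ge\Phi(y_\sigma)-8\delta d_B-8\,\mathbb E[\eta_u\eta_w].$$

In one coordinate, the operator $\mathbb E[\,\cdot\mid u]$ fixes constants. It maps a mean zero function of $C$ to a mean zero function that vanishes at $*$, and so by Jensen's inequality it multiplies the norm of such a function by at most $\sqrt p=\delta$. Its $k$th tensor power therefore also has norm at most $\delta$ on mean zero functions. As $0\le\eta_u,\eta_w\le1$,

$$\mathbb E[\eta_u\eta_w]\le d_Ad_B+\delta\sqrt{d_Ad_B}\le d^2+\delta d .$$

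Together with $d_B\le2d$, this proves the claim.

*The correction.* Let $Z$ be the set of satisfying assignments of $P$, and put

$$\lambda=10\sqrt\delta,\qquad e(\sigma)=c(s_\sigma)-\Phi(y_\sigma).$$

By (2), $0\le e(\sigma)\le2\delta\le\lambda$, and a common denominator of these values is computable in polynomial time. Let $\Psi$ be given by Proposition 2.2, and let $F$ be the union of $\Phi$ and $\Psi$. By part (i), every cost $c(s)$ with $s\in S$ is a value of $F$.

Conversely, let $t$ be any assignment, and put $y=t|_Y$. If $\Psi(t)\ge5\delta$, let $g$ return the solution of Claim 3, which costs at most $\Phi(y)+5\delta\le F(t)$.

Otherwise part (ii) gives a $\sigma$ with $5\delta>\Psi(t)\ge e(\sigma)+\lambda d$, where $d=d(y,y_\sigma)$. Then $d<\sqrt\delta/2$, so $24\delta+8d\le\lambda$. By Claim 4,

$$F(t)\ge\bigl(\Phi(y_\sigma)-\lambda d\bigr)+\bigl(e(\sigma)+\lambda d\bigr)=c(s_\sigma),$$

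and $g$ returns $s_\sigma$. The reduction is therefore exact.

It remains to put $F$ in E3-cnf form. Delete tautologies and repeated literals. Replace each short clause $C$ by $C\vee v$ and $C\vee\neg v$, both with the weight of $C$, where $v$ is new; repeat if necessary. This changes no cost, and multiplies the weight of a short clause by at most $4$. A clause of $\Phi$ repeats a variable only if $\nu$ is constant. The $8^k$ labels of level $m$ have $\gamma_w(b)=0$, so this has probability at most $2(3/4)^{8^k}\le\delta$. The final weight is at most $8+32\delta+4K_0\lambda$, which is below $8+\epsilon$ for large $m$. □

**Corollary 3.2** *For every fixed $\epsilon>0$, $\Pi$ reduces exactly to* WSAT*, the problem of finding a satisfying assignment whose true variables have least weight, and to* ZOP*. Every constraint of the resulting instance is a disjunction of three literals on variables of weight zero and one variable that occurs nowhere else. The rational weights sum to at most $(8+\epsilon)U$.*

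*Proof.* Add to each clause of $F$ a new variable carrying the weight of the clause. For ZOP, write each clause as a linear inequality. □

Setting all variables true satisfies these instances, so the artificial feasible solutions of [16] are not needed.

**Theorem 3.3** *There is an absolute constant $K$ such that $\Pi$ has an exact reduction to the following problem in which every distance of $f(x)$ is at most $KU(x)/N$.*

**Traveling Salesperson (TSP)**

**Instance:** *$N$ cities with symmetric nonnegative rational distances.*

**Objective:** *Find a shortest tour that visits each city once.*

The bound is optimal apart from $K$, since the optimum may equal $U$.

*Proof.* Take $F$ from Theorem 3.1, with $M$ clauses and weight $W\le9U$. We may assume $W>0$. Put $\tau=W/M$. By splitting clauses into copies, arrange that there are at most $2M$ clauses, each of weight at most $\tau$.

We first bound the number of occurrences by the method of Papadimitriou and Yannakakis [17], who also used bounded occurrences in a reduction to the TSP [18]. Replace each occurrence of a variable by a new variable. Place an expander (C) on the occurrences of each original variable, and express equality along each edge other than a loop by two clauses. To each clause of $F$ add a private variable carrying its weight. All other variables have weight zero.

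The resulting formula $F'$ has size $O(M)$, and each variable occurs at most $B$ times, for an absolute constant $B$. Write $\mathrm{wt}(t')$ for the weight of the variables true in $t'$. Every assignment $t$ of $F$ gives a satisfying assignment of $F'$ of weight $F(t)$. Conversely, suppose $t'$ falsifies $n'$ clauses of $F'$, and define $t$ by majority over the occurrences. Then

$$F(t)\le\mathrm{wt}(t')+\tau n'.\tag{5}$$

Indeed, a clause falsified by $t$ has its private variable true, or is falsified by $t'$, or contains a minority occurrence. By expansion, there are no more minority occurrences than falsified equality clauses.

Next we use the textbook digraph for Hamiltonicity [19]. A variable of $F'$ with $n$ occurrences has a *row* of nodes

$$l,\ e_0,\ a_1,\ b_1,\ e_1,\ \dots,\ a_n,\ b_n,\ e_n,\ r,$$

with arcs in both directions between consecutive nodes. The rows are arranged cyclically. Between two consecutive rows is a node with arcs from both ends of the first row and to both ends of the second. Each clause has a node $z$. If the $i$th occurrence of the variable is in that clause, we add $a_i\to z\to b_i$ for a positive occurrence and $b_i\to z\to a_i$ for a negative one. The length of $e_0\to a_1$ is the weight of the variable. All other arcs have length zero.

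As in Karp [13], replace each node $v$ by cities $v^-,v^0,v^+$, with edges $v^-v^0$ and $v^0v^+$ of length zero. An arc $v\to v'$ becomes an edge from $v^+$ to $v'^-$ of the same length. All remaining pairs are *penalty edges*, of length $2B\tau$. Since $N=O(M)$, all distances are $O(U/N)$.

A satisfying assignment $t'$ gives a tour of length $\mathrm{wt}(t')$: traverse the rows of true variables rightwards and the others leftwards, and visit each clause node from one true literal.

Now consider any tour, and let it have $n_0$ penalty edges. Call a node *broken* if one of its cities meets a penalty edge of the tour. There are at most $2n_0$ broken nodes. At an unbroken node the tour uses both inner edges, and hence exactly one entering and one leaving arc. Two unbroken nodes cannot be joined by used arcs in both directions, since this would close a cycle on six cities.

Call a row *clean* if it has no broken node. In a clean row each $e_i$ is passed either rightwards or leftwards. If the tour used both $e_{i-1}\to a_i$ and $e_i\to b_i$, then both $a_i$ and $b_i$ would have to leave for the clause node, but only one of them has such an arc. Considering entering arcs in the same way excludes the use of both $a_i\to e_{i-1}$ and $b_i\to e_i$. So all the $e_i$ of a clean row are passed in the same direction.

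Let $t'$ make a variable true exactly when its row is clean and passed rightwards. The used arcs then have total length at least $\mathrm{wt}(t')$. If a clause node is entered from $a_i$ in a clean row, then $a_i\to e_{i-1}$ is unused, so the direction is rightwards and the literal is true. Entry from $b_i$ is symmetric.

Thus a clause falsified by $t'$ has a broken clause node, or a variable whose row is not clean. Each broken node accounts for at most $B$ clauses, so $n'\le2Bn_0$. By (5), $F(t)\le\mathrm{wt}(t')+2B\tau n_0$, which is at most the length of the tour. Composing with Theorem 3.1 completes the proof. □

For zero-one programs we may also insist on the simplest covering constraints, if an offset is allowed.

**Theorem 3.4** *For every fixed $\epsilon>0$, $\Pi$ has a reduction to the following problem that is exact with offset at most $(16+\epsilon)U$.*

**Weighted Vertex Cover (WVC)**

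**Instance:** *Graph with nonnegative rational vertex weights $c_v$.*

**Objective:** *Minimize $\sum c_vx_v$ over the zero-one vectors with $x_v+x_{v'}\ge1$ for every edge $vv'$.*

*Proof.* Apply the usual triangle construction [10] to a formula $F$ from Theorem 3.1 of weight $W\le(8+\epsilon/2)U$. There is a vertex for each occurrence of a literal, with the weight of its clause. Two vertices are adjacent if they lie in the same clause or are complementary. An assignment $t$ gives an independent set of weight $W-F(t)$, and an independent set gives an assignment satisfying at least its weight. The vertices weigh $3W$ in total, so passing to complements gives offset $2W$. □

**Theorem 3.5** *For every fixed $\epsilon>0$, $\Pi$ has a reduction to the following problem that is exact with offset at most $\epsilon U$ and has total weight at most $(2+\epsilon)U$.*

**Equation Deletion (3LINDEL)**

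**Instance:** *Linear equations modulo 2, each in one to three variables, with nonnegative rational weights.*

**Objective:** *Find an assignment that minimizes the weight of the violated equations.*

*Proof.* Keep the constants from the proof of Theorem 3.1. In the experiment defining $\Phi$, set $\zeta=0$ and multiply every $\gamma_w(b)$ by $1-\delta$. Replace the clause by the equation $A_u(\varphi)B_w(\psi)B_w(\psi\nu)=-1$, with weight twice its probability. A repeated variable cancels.

Now (1) holds with $t_0$ omitted, and $\Phi(y_\sigma)=\delta+(1-\delta)j/m$. In place of Claim 2 we have $|q_\beta|\le(1-\delta)^L\le\delta$ for $|\beta|\ge L$. Hence (3) and (4) hold unchanged, and they give $c(s')+\delta\le\Phi(y)+5\delta$. The proof of Claim 4 applies with $t_0$ omitted, $\bar\zeta=0$, and $\gamma=(1-\delta)(1-j/m)$. The correction with $e(\sigma)=c(s_\sigma)+\delta-\Phi(y_\sigma)\in[0,2\delta]$ thus gives a reduction that is exact with offset $\delta$.

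Put $\Psi$ in E3-cnf form. Replace each of its clauses, of weight $a$, by seven equations of weight $a/4$: for each nonempty subset of the literals, require an odd number of them to be true. All seven fail if the clause is false, and exactly three fail otherwise. This adds the constant $3a/4$ to the cost. The offset is at most $\delta+3K_0\lambda$ and the weight at most $2+7K_0\lambda$, which suffices for large $m$. □

## 4 Sharp thresholds for strict reductions

We now consider both minimization and maximization problems, and take the source problem $\Pi$ to have positive integer costs. Quality is measured by the *performance ratio*

$$R(s)=\max\{c(s)/c^*,\ c^*/c(s)\}.$$

For a minimization problem, $R-1$ is the relative error of [16]. In a target problem, a solution of value zero has ratio $1$ if it is optimal and $\infty$ otherwise. Let Max-E3SAT and Max-3LIN be the problems of maximizing the satisfied weight $\mathrm{sat}(t)=W(F)-F(t)$ on the instances of E3DEL and 3LINDEL.

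**Theorem 4.1** *Let $(\Gamma,R_0)$ be* (Max-E3SAT, $8/7$) *or* (Max-3LIN, $2$)*, and let $\Pi$ be an NP optimization problem with positive integer costs.*

*(i) If $\Pi$ can be approximated within a constant ratio $r<R_0$, then it reduces to $\Gamma$ strictly with respect to $R$.*

*(ii) If $\Pi$ reduces strictly to $\Gamma$, then it can be approximated within $R_0$.*

*(iii) Unless $P=NP$, some problem approximable within $R_0$ does not reduce strictly to $\Gamma$.*

*Proof.* Let $b=8$ or $b=2$, respectively, so that $R_0=b/(b-1)$.

(i) We may take $r>1$ rational. Let $\mathcal A$ achieve ratio $r$, and first let $\Pi$ be a maximization problem. Put $V=c(\mathcal A(x))$, and consider minimizing $rV-c(s)\ge0$. For this problem $\mathcal A(x)$ has cost $(r-1)V$. Since $b(r-1)<r$, Theorem 3.1 or 3.5 with small $\epsilon$ gives an instance of weight $W\le rV$ and offset $\Delta\ge0$. With $D=rV+\Delta-W\ge0$, exactness says that

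$$c^*=\mathrm{sat}^*+D,\qquad c(g(x,t))\ge\mathrm{sat}(t)+D .$$

Hence $R(g(x,t))\le(\mathrm{sat}^*+D)/(\mathrm{sat}(t)+D)\le R(t)$.

If $\Pi$ is a minimization problem, fix an integer $n$ with $r(1+1/n)<R_0$. Keep only the solutions of cost at most $U$, and give a solution of cost $c$ the value

$$v(c)=\bigl\lceil U((n+1)U-c)/c\bigr\rceil .$$

Then $U((n+1)U-c)\le c\,v(c)<U((n+1)U-c+1)$. So $c\,v(c)$ decreases on the integers $1,\dots,U$, and $c/c^*\le v(c^*)/v(c)$. Thus $\Pi$ reduces strictly to maximizing $v$. Since $v(U)=nU$ and $v(c^*)\le(n+1)U^2/c^*\le r(n+1)U$, the algorithm $\mathcal A$ approximates the new problem within $r(1+1/n)$. The previous case applies.

(ii) Proposition 2.3 gives a $t$ with $F(t)\le W(F)/b$, and hence $R(t)\le R_0$.

(iii) That assignment in fact has $R(t)<R_0$, since either $F(t)<W(F)/b$ or all assignments are optimal. Consider maximizing over the assignments of a Boolean formula, with value $b$ for a satisfying assignment and $b-1$ for any other. Every solution has ratio at most $R_0$. A strict reduction to $\Gamma$ would produce a solution of ratio below $R_0$, which satisfies the formula whenever it is satisfiable. □

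For larger ratios a constant factor loss in the error suffices. By an *E-reduction* [3, 14] we mean a reduction with $R(g(x,t))-1\le\alpha(R(t)-1)$ for some constant $\alpha$. Such a reduction preserves optimal solutions, and it is both bounded and continuous in the sense of [16].

**Theorem 4.2** *There is an absolute constant $C$ such that every NP optimization problem with positive integer costs that is approximable within a rational constant $r>1$ has an E-reduction with $\alpha=C(r-1)$ to each of* Max-E3SAT*,* WVC*, and the* TSP *with positive distances differing by a factor of at most two. In particular,* Max-E3SAT*,* WVC*, and the metric* TSP*, with weights written in binary, are APX-complete under E-reductions.*

*Proof.* For a maximization problem put $V=c(\mathcal A(x))$ and $c'=rV-c$. For a minimization problem put $V=c(\mathcal A(x))/r$ and $c'=c-V$. In both cases $c'\ge0$, and $\mathcal A(x)$ has $c'$-cost $U'=(r-1)V$.

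Apply Theorem 3.1, 3.4 or 3.3 to $c'$, with $\epsilon=1$. In the last case add $KU'/N$ to every distance. This adds $KU'$ to every tour, and the distances now differ by a factor of at most two, so they form a metric. In all three cases the target optimum is at most $CU'$, where $C=\max(18,K+1)$.

Let $t$ have absolute error $E$ in the target problem. Return the better of $g(x,t)$ and $\mathcal A(x)$, and call it $s$. By exactness $|c(s)-c^*|\le E$, and both $c(s)$ and $c^*$ are at least $V$. Therefore

$$R(s)-1\le E/V\le CU'(R(t)-1)/V=C(r-1)(R(t)-1).$$

The three target problems have well-known constant ratio algorithms, and so belong to *APX*. □

The weights are essential here. No polynomially bounded problem is *APX*-complete under E-reductions unless $P^{NP}=P^{NP[\log]}$ [3, 5].

## 5 Concluding remarks

We have shown that exact completeness for the *NP* minimization problems does not depend on prohibitive penalties. For three-variable clauses, any fixed multiple of $U$ above $8$ is enough total weight, and $8U$ is not unless $P=NP$. The step that turns an approximate encoding into an exact one is Claim 4: moving a small distance from an intended assignment gains only a small multiple of that distance, and a light tester can charge for the move.

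Two quantitative questions remain. Our constants for the TSP and for vertex cover are not claimed to be best possible, and we do not know the least $K$ in Theorem 3.3. Also, a recent preprint [15] shows that vertex cover is *NP*-hard to approximate within any constant below $2$. Does every problem approximable within such a ratio reduce strictly to WVC? Our method would require analogues of Claims 3 and 4 for that construction.

## References

[1] M. Bellare, O. Goldreich, M. Sudan, Free bits, PCPs, and nonapproximability – towards tight results, *SIAM J. Comput. 27* (1998) 804–915.

[2] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, S. Vadhan, Robust PCPs of proximity, shorter PCPs, and applications to coding, *SIAM J. Comput. 36* (2006) 889–974.

[3] P. Crescenzi, V. Kann, R. Silvestri, L. Trevisan, Structure in approximation classes, *SIAM J. Comput. 28* (1999) 1759–1782.

[4] P. Crescenzi, A. Panconesi, Completeness in approximation classes, *Inform. and Comput. 93* (1991) 241–262.

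[5] P. Crescenzi, L. Trevisan, On approximation scheme preserving reducibility and its applications, *Theory Comput. Syst. 33* (2000) 1–16.

[6] I. Dinur, The PCP theorem by gap amplification, *J. ACM 54* (2007), Article 12.

[7] I. Dinur, O. Reingold, Assignment testers: towards a combinatorial proof of the PCP theorem, *SIAM J. Comput. 36* (2006) 975–1024.

[8] I. Dinur, D. Steurer, Analytical approach to parallel repetition, in: *Proc. 46th Ann. ACM Symp. on Theory of Computing* (2014) 624–633. Full version: arXiv:1305.1979.

[9] U. Feige, J. Kilian, Two-prover protocols – low error at affordable rates, *SIAM J. Comput. 30* (2000) 324–346.

[10] M. R. Garey, D. S. Johnson, *Computers and Intractability* (W. H. Freeman, San Francisco, 1979).

[11] C. Grüne, J. B. Orlin, L. Wulf, Linear objective problems: a complexity framework for bilevel optimization, arXiv:2611.11375 (2026).

[12] J. Håstad, Some optimal inapproximability results, *J. ACM 48* (2001) 798–859.

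[13] R. M. Karp, Reducibility among combinatorial problems, in: *Complexity of Computer Computations* (Plenum, New York, 1972) 85–103.

[14] S. Khanna, R. Motwani, M. Sudan, U. Vazirani, On syntactic versus computational views of approximability, *SIAM J. Comput. 28* (1998) 164–191.

[15] OpenAI, The factor-two hardness threshold for vertex cover, preprint, github.com/openai/math (September 2026).

[16] P. Orponen, H. Mannila, On approximation preserving reductions: complete problems and robust measures (revised version), Department of Computer Science, University of Helsinki (1990).

[17] C. H. Papadimitriou, M. Yannakakis, Optimization, approximation, and complexity classes, *J. Comput. System Sciences 43* (1991) 425–440.

[18] C. H. Papadimitriou, M. Yannakakis, The traveling salesman problem with distances one and two, *Math. of Operations Research 18* (1993) 1–11.

[19] M. Sipser, *Introduction to the Theory of Computation* (PWS, Boston, 1997).

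[20] D. A. Spielman, Linear-time encodable and decodable error-correcting codes, *IEEE Trans. Inform. Theory 42* (1996) 1723–1731.
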